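# The Noise Threshold for Learning Recurrent Spiking Networks from an Injective Readout

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex formulations of spiking neural network (SNN) training leave one hard step, the choice of the hidden spike patterns. We determine how much noise in the targets an efficient learner can tolerate. The data come from an unknown recurrent leaky integrate-and-fire network with $N$ neurons and $T$ steps. Its spikes are observed at every step through a linear readout with smallest singular value at least one, in Gaussian noise of known variance $\sigma^2$. Dimensions, weights and inputs are bounded by $S$, and the membrane potentials do not concentrate at threshold. The input distribution is otherwise arbitrary.

For $\sigma^2\le 1/(625\ln S)$, two convex programs give, in time $\mathrm{poly}(S)$, a predictor of the noiseless outputs, although the readout is unknown. The predictor is not itself an SNN. For the identity readout, polynomial-time learning extends to $\sigma^2=1/(8\ln(NT))$. If one-way functions exist, the constant $1/8$ is optimal, and so is the order $1/\ln S$ in the first result. The lower bound uses random initial spikes and a slow leak. It follows from an unconditional theorem: such a network can evaluate any circuit on a key stored in its biases, while a noisy recording of all its neurons can be simulated from the input and the output bit alone.

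## 1 Introduction

A spiking neural network computes with binary events. In the leaky integrate-and-fire (LIF) model, each neuron accumulates a decaying potential and spikes when it reaches threshold. The spikes are discontinuous in the weights, and the standard training method, surrogate gradients (Neftci et al., 2019), has no general guarantee.

Udupi et al. (2026) locate the difficulty. They show that regularized training of parallel SNNs has the value of a convex program over spike patterns, so that the hard part is to select the patterns. Their exact program can be exponentially large. Their sampled program has a guarantee on the training objective for shallow networks without lateral weights. Whether its solution generalizes is studied by experiment.

We ask when the targets themselves settle the selection. Suppose an SNN generates the data. If its spikes are observed exactly, fitting them is a linear feasibility problem (Memmesheimer et al., 2014). If only an output bit is observed, learning is cryptographically hard (Kearns and Valiant, 1994). A noisy linear readout at every timestep lies between these cases. When the readout is injective, every neuron affects the targets, but an unknown matrix mixes the spikes and noise corrupts them.

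We show that the critical noise variance is inversely logarithmic in the size of the problem. Below it, learning takes polynomial time, even though the noise vector can have norm of order $\sqrt{N/\ln S}$ while distinct spike patterns lie at distance one. Above it, learning is hard, even though only a vanishing fraction of the spikes is misread.

The results assume an injective, polynomially conditioned readout and Gaussian noise of known variance. Those about networks also assume bounded weights and inputs and a soft margin (§3.1).

- **Blind decoding.** For any distribution of binary patterns, a convex program learns from noisy outputs alone to remove the noise. Its error has the exponent $1/(8\sigma^2)$, the best possible in general even for a known readout (Theorem 3.2).
- **Learning below the threshold.** For $\sigma^2\le1/(625\ln S)$, a recurrent LIF layer with unknown lateral weights, leaks and readout is improperly learnable in polynomial time. The guarantee covers the whole free-running trajectory on a new input (Theorem 3.3).
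- **Recordings that reveal only the output.** For $\sigma^2\ge(1+\kappa)/(8\ln(NT))$, with any fixed $\kappa>0$, a network with random initial spikes and slow leak can hide a key from a recording of all its neurons (Theorem 3.5).
- **An exact threshold.** For the identity readout, with random initial spikes allowed, the worst-case threshold is $\sigma^2=1/(8\ln(NT))$, assuming one-way functions (Proposition 3.4 and Corollary 3.6).

## 2 Related Works

### 2.1 Provable Training of Spiking and Threshold Networks

The convex reformulations of Pilanci and Ergen (2020), Ergen et al. (2023) and Udupi et al. (2026) characterize optimal training values for arbitrary labels. We assume that a network generated the labels, and obtain polynomial time and generalization.

Exact intermediate values make recurrent threshold models efficiently learnable (Memmesheimer et al., 2014; Joshi et al., 2025). For an unknown readout of full column rank, Bakshi et al. (2019) and Ge et al. (2019) recover two-layer ReLU networks from noisy outputs. They need Gaussian or symmetric inputs, which the state of a recurrent network does not supply. Hardness results such as those of Daniely et al. (2023) conceal the hidden units from the learner. In ours every neuron is recorded. Das and Fiete (2020) and Wakhloo and Mizera (2026) study the related problem of inferring connectivity from activity.

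Binary sources can be unmixed when they are independent (Arora et al., 2012), when their patterns satisfy a rank condition (van der Veen, 1997; Kueng and Tropp, 2019), or in time exponential in their number (Slawski et al., 2013). Spikes need satisfy neither condition, and we denoise them without unmixing them. Quadratic equations satisfied by the data appear in van der Veen (1997) and Livni et al. (2013). We combine them with a Fenchel–Young loss (Blondel et al., 2020) and the unbiased-risk idea of Stein (1981). Injecting noise to control a rollout follows Block et al. (2023).

### 2.2 Computation under Leakage

Ishai et al. (2003) protect circuits against the probing of a few wires, using the secure multiplication of Goldreich et al. (1987). Duc et al. (2014) reduce sufficiently noisy leakage to probing. Lemma B.2 and one step of Lemma B.3 adapt these arguments.

They do not suffice here, for two reasons. They need strong noise, whereas our recordings are almost exact. They also assume that the secret is supplied in shared form, whereas our network must fetch it from fixed weights in every trial while being recorded. Lemmas B.3 and B.1 overcome these obstacles with threshold gates. The second uses a standard dual polynomial for OR (compare Špalek, 2008; Bogdanov et al., 2016).

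## 3 Analysis of Learning from a Noisy Readout

### 3.1 The Model

We write $[T]=\{1,\dots,T\}$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\bar\Phi$ for the standard normal tail. Algorithms read real numbers to polynomially many digits. The network has inputs $x^t\in\mathbb R^d$, spikes $s^t\in\{0,1\}^N$, and dynamics

$$
u^t=Bu^{t-1}+Px^t+Js^{t-1},\qquad s^t=\mathbb I\{u^t\ge0\},\qquad u^0=0,\quad t\in[T]. \tag{1}
$$

The leak $B$ is diagonal with entries in $[0,1]$. The matrix $J$ is arbitrary, and its diagonal holds the subtractive reset. Biases are weights on input coordinates. The case $B=0$ is the recurrent threshold layer of Udupi et al. (2026), a diagonal $J$ gives their LIF layer, and a block-diagonal $J$ gives parallel subnetworks.

A *trial* draws $(s^0,x^{1:T})$ from an unknown distribution $\mathcal D$. The learner sees $x^{1:T}$ and the *recording*

$$
y^t=v^t+\sigma\zeta^t,\qquad v^t=Ms^t\in\mathbb R^r,\qquad t=0,\dots,T,
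$$

where the $\zeta^t$ are independent standard Gaussian vectors. It knows $\sigma$ and a number $S\ge50$ for which the following hold.

**(A1)** $N,T,d,r,\|P\|,\|J\|,\|M\|$ and all $\|x^t\|$ are at most $S$, and $\|Mz\|\ge\|z\|$ for all $z$.

**(A2)** $\Pr[|u_i^t|\le\gamma]\le S\gamma$ for all $i\in[N]$, $t\in[T]$ and $\gamma>0$.

Condition (A2) holds if the potentials have margin $1/S$, and also if they have densities bounded by $S/2$.

Let $G$ be the pseudoinverse of $M$, so that $GM=I$ and $\|G\|\le1$. Let $\psi^t=(x^{t-j},v^{t-j-1})_{j=0}^{T-1}$, with the blocks $j\ge t$ set to zero. Unrolling (1) gives

$$
u^t=W_0\psi^t,\qquad W_0=\big[\,B^jP,\ B^jJG\,\big]_{j=0}^{T-1},\qquad\|W_0\|\le\sqrt{2T}\,S. \tag{2}
$$

### 3.2 A Convex Loss That Does Not Need the Spikes

Let $\phi\in\mathbb R^p$ be a random feature vector, $s$ a random spike pattern, and $v=Ms$. A learner who saw $s$ could minimize the hinge loss

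$$
h(W)=\mathbb E\sum_{i=1}^N\big(1-(2s_i-1)(W\phi)_i\big)_+ .
$$

We construct a substitute that uses neither $s$ nor $M$.

Identify a symmetric matrix $Q$ with the quadratic function $Q(w)=(1,w)^\top Q\,(1,w)$ on $\mathbb R^r$. The form $\mathcal M(Q)=\mathbb E\,Q(v)^2$ depends only on moments of $v$ up to order four, which can be estimated through the noise. Given an estimate $\widehat{\mathcal M}$ and small $\rho,\tau>0$, define

$$
g(w)=\max\big\{Q(w):\ Q\text{ convex},\ \ \widehat{\mathcal M}(Q)+2\rho^2\|Q\|_F^2\le\tau^2\big\}.
$$

The function $g$ is convex and is small on typical outputs. The unknown quadratics $(Gw)_i^2-(Gw)_i$ vanish on all outputs, so $g$ penalizes any $w$ for which $Gw$ leaves the unit cube. Put

$$
\Psi(\theta)=\max_{\|w\|\le S^2}\Big\{\langle\theta,w\rangle-\tfrac12\|w\|^2-g(w)\Big\},
$$

and let $\Pi(\theta)$ be the maximizer. Our predictor is $f(\phi)=\Pi(\Theta\phi)$, where $\Theta$ approximately solves the convex program

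$$
\min_{\|\Theta\|_F\le S^3\Lambda}\ \ \mathbb E\,\Psi(\Theta\phi)-\big\langle\Theta,\ \mathbb E[v\phi^\top]\big\rangle. \tag{3}
$$

Once $g$ is fixed, the clean output enters (3) only through a cross-moment.

**Lemma 3.1 (Fitting through an unknown readout).** *Let $N,r,M$ satisfy (A1), and let $\sigma\le1$, $\Lambda\ge1$ and $\varepsilon\in(0,1)$. Suppose the learner can draw independent copies of $(\phi,y,Z)$, where*

- *$y=v+\sigma\zeta$, with $\zeta$ standard Gaussian and independent of $s$;*
- *$\mathbb EZ=\mathbb E[v\phi^\top]$;*
- *$\mathbb E\|\phi\|^2\le\Lambda^2$ and $\mathbb E\|Z\|_F^2\le\Lambda^2$.*

*In time $\mathrm{poly}(S,p,\Lambda,1/\varepsilon)$ it finds a map $f$, computable in the same time and bounded in norm by $S^2$, such that*

$$
\mathbb E\|f(\phi)-v\|^2\le4S^5\min_{\|W\|_F\le\Lambda}h(W)+\varepsilon .
$$

Here and below, expectations and probabilities include the training sample. Appendix A.1 has the proof.

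### 3.3 From the Convex Loss to a Predictor

The lemma allows $\phi$ to depend on the noise. We may therefore use the noisy output itself as the feature, since $\mathbb E[vy^\top]=\mathbb E[yy^\top]-\sigma^2I$.

**Theorem 3.2 (Blind decoding).** *Let $N,r,M$ satisfy (A1), let $1/S\le\sigma\le1/2$, and let $s$ have any distribution on $\{0,1\}^N$. From independent copies of $y=Ms+\sigma\zeta$, and without knowing $M$, one can find in time $\mathrm{poly}(S,1/\varepsilon)$ a polynomial-time map $D$ with*

$$
\mathbb E\|D(y)-Ms\|^2\le4S^7e^{-1/(8\sigma^2)}+\varepsilon .
$$

The exponent cannot be improved. For one fair bit and $M=1$, the two Gaussian laws overlap in mass $2\bar\Phi(1/(2\sigma))$, and every estimator has squared error at least a quarter of this mass.

A second application of the lemma predicts each output from the inputs and the decoded past. At test time the predictor adds fresh noise to its own predictions and treats them as recordings. Its errors then add over time instead of multiplying.

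**Theorem 3.3 (Learning with an unknown readout).** *Assume (A1), (A2) and $\sigma^2\le1/(625\ln S)$. From $\mathrm{poly}(S)$ trials, in time $\mathrm{poly}(S)$, one can learn a randomized polynomial-time predictor with the following property. Given only $y^0$ and $x^{1:T}$ of a new trial, it returns $\hat v^1,\dots,\hat v^T$ such that*

$$
\Pr\Big[\max_{t\in[T]}\|\hat v^t-Ms^t\|>1/S\Big]\le1/S .
$$

When each neuron has its own recording channel, we can reach the optimal constant.

**Proposition 3.4 (Identity readout).** *Assume (A1), (A2), $M=I$, $NT\ge2$ and $\sigma^2\le1/(8\ln(NT))$. In time $\mathrm{poly}(S)$ one can learn a rule that, given $(s^0,x^{1:T})$ of a new trial, reproduces every spike with probability at least $1-1/S$.*

Appendices A.2–A.4 prove these three results.

### 3.4 Networks Whose Recordings Reveal Only Their Output

Just above this noise level, rounding the recording misreads only a fraction $(NT)^{-1/(1+\kappa)+o(1)}$ of its entries. That is enough to conceal an entire computation.

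**Theorem 3.5 (Simulating the recording).** *Fix $\kappa>0$ and let $m$ be sufficiently large. Let $F(b,\xi)$ be a Boolean circuit with at most $m$ gates, at most $m$ key bits $b$, and at most $m$ data bits $\xi$. One can construct in time $\mathrm{poly}(m)$ networks $\mathcal N_b$ of the form (1), with $M=I$ and any common leak in $[1-1/T,1]$, with these properties.*

1. *The input consists of $\xi$, shown at time 1, and a one-hot clock. The initial spikes are independent fair bits on a fixed set of neurons and zero elsewhere. Only the biases supplied by the clock depend on $b$.*
2. *All potentials have margin $1/2$, and (A1) and (A2) hold with $S=N^{O(1)}$.*
3. *The last neuron always has $s_N^T=F(b,\xi)$.*
4. *If $\sigma^2\ge(1+\kappa)/(8\ln(NT))$, a polynomial-time simulator that receives only $\xi$ and the bit $F(b,\xi)$ samples $y^{0:T}$ within total variation distance $2^{2-m}$, for every $b$ and $\xi$.*

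**Corollary 3.6 (Hardness above the threshold).** *Assume that one-way functions exist, and fix $\kappa>0$. There is a family of networks as in Theorem 3.5, with a known distribution $\mathcal D$, for which the following holds at $\sigma^2=(1+\kappa)/(8\ln(NT))$. No polynomial-time learner predicts $s_N^T$ on a new trial with probability $1/2+1/\mathrm{poly}(N)$ for all networks in the family. This holds even if it is given the exact $(s^0,x^{1:T})$ of that trial.*

Thus the constant in Proposition 3.4 is optimal. Since $S=N^{O(1)}$, the noise level in Theorem 3.3 is optimal up to a constant factor. Appendix B has the proofs.

## 4 Conclusion

Under (A1) and (A2), convex optimization learns a recurrent spiking network from an unknown injective readout up to noise variance of order $1/\ln S$. It never enumerates, samples or identifies the spike patterns. If one-way functions exist and the initial spikes may be random, no efficient method improves this order, and for the identity readout the threshold is exactly $1/(8\ln(NT))$. Appendix C lists what remains open.

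# Appendix

## A Learning below the Threshold

We use two standard facts.

**(F1)** Consider a convex function on a ball of radius $R$, with unbiased stochastic subgradients of second moment at most $L^2$. After $n$ steps, averaged projected stochastic gradient descent has expected suboptimality $O(RL/\sqrt n)$ (Nemirovski et al., 2009). A gradient bias of norm $\delta$ adds at most $2R\delta$.

**(F2)** Consider a convex body with known inner and outer balls and an efficient approximate membership test. An efficiently evaluable Lipschitz convex function can be minimized over it to accuracy $\delta$ in time polynomial in the input size and $\log(1/\delta)$ (Grötschel et al., 1988).

### A.1 Proof of Lemma 3.1

*Intuition.* A score with the correct signs pushes toward the correct vertex of the hidden cube. The penalty $g$ stops it at that vertex. Only coordinates with positive hinge loss contribute to the error.

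Set $\tau=\varepsilon/(16S)$ and $\rho=\tau^2/(32S^9\Lambda^4)$.

*Step 1: moments.* Let $\mathrm{He}_k$ be the probabilists' Hermite polynomials. For a multi-index $\alpha$ with $|\alpha|\le4$, the polynomial $\prod_j\sigma^{\alpha_j}\mathrm{He}_{\alpha_j}(y_j/\sigma)$ has conditional mean $v^\alpha$ and second moment $S^{O(1)}$. By Chebyshev's inequality and a union bound, polynomially many samples give

$$
|\widehat{\mathcal M}(Q)-\mathcal M(Q)|\le\rho^2\|Q\|_F^2\quad\text{for all }Q,
$$

except with probability $\varepsilon/(16S^4)$. On this event the form $A=\widehat{\mathcal M}+2\rho^2I$ satisfies

$$
\mathcal M+\rho^2I\preceq A\preceq\mathcal M+3\rho^2I. \tag{4}
$$

If $A\not\succeq\rho^2I$, the algorithm returns $f=0$. Since $\|v\|,\|f\|\le S^2$, the exceptional event contributes at most $\varepsilon/4$ to the error. Assume (4) from now on.

*Step 2: the penalty.* We have $g\ge0$, because $Q=0$ is feasible. Let $X=(1,v)(1,v)^\top$. Cauchy–Schwarz gives $g(v)^2\le\tau^2\langle X,A^{-1}X\rangle$. Also $\mathbb E\langle X,A^{-1}X\rangle=\operatorname{tr}(A^{-1}\mathcal M)\le(r+1)^2$. Hence

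$$
\mathbb E\,g(v)\le(r+1)\tau. \tag{5}
$$

Now let $Q$ be convex, vanish on $M\{0,1\}^N$, and satisfy $\|Q\|_F\le\tau/(2\rho)$. Then $\mathcal M(Q)=0$, so $Q$ is feasible by (4), and

$$
Q(w)\le g(w)\quad\text{for all }w. \tag{6}
$$

*Step 3: the loss controls the error.* Define

$$
\ell(\theta,v)=\Psi(\theta)-\langle\theta,v\rangle+\tfrac12\|v\|^2+g(v).
$$

The objective of (3) equals $\mathbb E\,\ell(\Theta\phi,v)$ up to a constant. The function maximized in $\Psi$ is 1-strongly concave, and $v$ lies in its domain. Therefore

$$
\ell(\theta,v)\ge\tfrac12\|\Pi(\theta)-v\|^2. \tag{7}
$$

*Step 4: a point with small loss.* Fix $W$ with $\|W\|_F\le\Lambda$. The matrix $\Theta^*=S^3G^\top W$ is feasible in (3). Since $v=G^\top M^\top v$,

$$
\Theta^*\phi-v=G^\top c,\qquad c=S^3W\phi-M^\top v.
$$

Write $z=Gw$. The inequality $\frac12\|w\|^2-\frac12\|v\|^2\ge\langle v,w-v\rangle$ gives

$$
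\ell(\Theta^*\phi,v)\le g(v)+\max_{\|w\|\le S^2}\Big\{\sum_ic_i(z_i-s_i)-g(w)\Big\}.
$$

Here $|z_i-s_i|\le\|w-v\|\le2S^2$. Call $i$ *good* if $(2s_i-1)c_i\ge0$, and *bad* otherwise.

Since $\|M^\top v\|\le S^3$, a bad index has $|c_i|\le S^3(1-(2s_i-1)(W\phi)_i)_+$. The bad indices thus contribute at most $2S^5h(W)$ in expectation.

For $s_i\in\{0,1\}$ we have the identity $z_i^2-z_i=(2s_i-1)(z_i-s_i)+(z_i-s_i)^2$. Consequently

$$
\sum_{i\text{ good}}c_i(z_i-s_i)\le\sum_{i\text{ good}}|c_i|(z_i^2-z_i)=:Q(w).
$$

This $Q$ is convex, vanishes on $M\{0,1\}^N$, and has $\|Q\|_F\le2\|c\|_1$. If $\|c\|_1\le\tau/(4\rho)$, it is cancelled by $g(w)$, by (6). Otherwise the good indices contribute at most $2S^2\|c\|_1\le8S^2\rho\|c\|_1^2/\tau$.

Now $\|c\|_1\le S^{7/2}(\Lambda\|\phi\|+1)$, so $\mathbb E\|c\|_1^2\le4S^7\Lambda^4$. The last contribution therefore has expectation at most $\tau$. With (5),

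$$
\mathbb E\,\ell(\Theta^*\phi,v)\le2S^5h(W)+(r+2)\tau\le2S^5h(W)+\varepsilon/8 .
$$

*Step 5: optimization.* The matrix $\Pi(\Theta\phi)\phi^\top-Z$ is an unbiased gradient of (3), with polynomially bounded second moment. By (F1), polynomially many steps give expected suboptimality $\varepsilon/8$. By (7), the squared error is then at most $4S^5h(W)+\varepsilon/2$ in expectation.

Evaluating $g$ means maximizing a linear function over an ellipsoid intersected with a semidefinite constraint. By (4), this body has inner and outer radii of polynomial bit length. Hence (F2) computes $g$, and then by strong concavity $\Pi$, to any inverse-polynomial accuracy. Choose the accuracy so that numerical errors cost at most $\varepsilon/4$. Adding the $\varepsilon/4$ from Step 1 completes the proof. ∎

### A.2 Proof of Theorem 3.2

Apply Lemma 3.1 with $\phi=(1,y)$ and $Z=[\,y,\ yy^\top-\sigma^2I\,]$. Compare with the matrix $W$ defined by $W\phi=\sigma^{-2}(Gy-\frac12\mathbf 1)$. All the required bounds hold with $\Lambda=\mathrm{poly}(S)$.

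Given $s$, the variable $(2s_i-1)(W\phi)_i$ is Gaussian with mean $1/(2\sigma^2)$ and standard deviation at most $1/\sigma$. For a centered Gaussian $\eta$ of standard deviation at most $a$, and for $\theta\ge0$,

$$
\mathbb E(\eta-\theta)_+\le\frac a{\sqrt{2\pi}}\,e^{-\theta^2/(2a^2)}.
$$

Take $a=1/\sigma$ and $\theta=1/(2\sigma^2)-1$. Then $\theta^2/(2a^2)\ge1/(8\sigma^2)-1/2$, and

$$
h(W)\le N\sigma^{-1}e^{-1/(8\sigma^2)}\le S^2e^{-1/(8\sigma^2)}.\qquad∎
$$

### A.3 Proof of Theorem 3.3

*Intuition.* After decoding, one step of the network is a threshold function of known features. After noise is added back, an accurate prediction is nearly indistinguishable from a real recording.

By adding independent noise, we may assume $\sigma^2=1/(625\ln S)$. Then $1/S\le\sigma\le1/2$, because $S\ge50$, and $e^{-1/(8\sigma^2)}\le S^{-78}$.

*Step 1: decoding.* From each trial take $y^t$ at a uniform time $t\in\{0,\dots,T\}$. Theorem 3.2 gives a map $D$, bounded by $S^2$, with

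$$
\sum_{t=0}^T\mathbb E\|D(y^t)-v^t\|^2\le(T+1)S^{-68}.
$$

*Step 2: one-step prediction.* Let $\phi^t$ be $\psi^t$ with every $v^j$ replaced by $D(y^j)$. On fresh trials, with $t$ uniform in $[T]$, apply Lemma 3.1 with $\phi=\phi^t$, $s=s^t$ and $Z=y^t(\phi^t)^\top$. This $Z$ is unbiased, since $\zeta^t$ is independent of $\phi^t$.

Compare with $W=W_0/\gamma$, where $\gamma=S^{-17}$. Again $\Lambda=\mathrm{poly}(S)$ suffices. By (2) and (A2),

$$
h(W)\le NS\gamma+\frac{\sqrt N\,\|W_0\|}{\gamma}\,\mathbb E\|\phi^t-\psi^t\|
\le S^{-15}+2S^{5/2}S^{17}S^{-34}\le3S^{-14}.
$$

With $\varepsilon=S^{-9}$, the lemma gives a map $f$ such that

$$
\sum_{t=1}^T\mathbb E\|f(\phi^t)-v^t\|^2\le13\,TS^{-9}\le S^{-4}. \tag{8}
$$

*Step 3: free running.* Set $\hat y^0=y^0$. For $t\in[T]$, form $\hat\phi^t$ from the inputs and $D(\hat y^0),\dots,D(\hat y^{t-1})$. Output $\hat v^t=f(\hat\phi^t)$, and draw $\hat y^t\sim\mathcal N(\hat v^t,\sigma^2I)$.

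Let $\mathbb P$ be the joint law of the trained maps, $s^0$, $x^{1:T}$ and $y^{0:T}$. Let $\widehat{\mathbb P}$ be the same law with $\hat y$ in place of $y$. By the chain rule and (8),

$$
\mathrm{KL}(\mathbb P\,\|\,\widehat{\mathbb P})=\frac1{2\sigma^2}\sum_{t=1}^T\mathbb E\|f(\phi^t)-v^t\|^2\le\frac1{2S^2}.
$$

Pinsker's inequality bounds the total variation distance by $1/(2S)$. Under $\mathbb P$, the event $\max_t\|f(\phi^t)-v^t\|>1/S$ has probability at most $S^{-2}$, by Markov's inequality and (8). Under $\widehat{\mathbb P}$ it is the failure event of the predictor. Its probability is therefore at most $S^{-2}+1/(2S)\le1/S$. ∎

### A.4 Proof of Proposition 3.4

*Intuition.* With a bounded expected number of misread bits per trial, the noise can be inverted at constant cost, as in learning with attribute noise (Decatur and Gennaro, 1995).

Round the recording at $1/2$. This flips each of the $n=N(T+1)$ bits independently with probability

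$$
p=\bar\Phi\big(1/(2\sigma)\big)\le\tfrac12e^{-1/(8\sigma^2)}\le\frac1{2NT}.
$$

If $X$ denotes the flip of one bit, the inverse of $(1-p)I+pX$ is $((1-p)I-pX)/(1-2p)$. Any function of $(x^{1:T},s^{0:T})$ therefore has the following unbiased estimator. Flip each rounded bit again with probability $p$, evaluate the function, and multiply by $(-1)^k(1-2p)^{-n}$, where $k$ is the number of new flips. The multiplier has modulus at most $(1-1/(NT))^{-2NT}\le16$.

Apply this estimator to subgradients of

$$
H(W)=\mathbb E\sum_{t,i}\big(1-(2s_i^t-1)(W\psi^t)_i\big)_+ .
$$

By (2) and (A2), $H(S^5W_0)\le NTS^{-4}\le S^{-2}$. Hence (F1) finds $W$ with $\mathbb EH(W)\le1/S$ in polynomial time.

Each error of the rule $\mathbb I\{W\psi^t\ge0\}$ costs at least one in hinge loss. With probability at least $1-1/S$, the rule thus makes no error on the true history. By induction on $t$, it then reproduces that history when run on its own outputs. ∎

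## B Hardness above the Threshold

Our circuits have data inputs, fair coins, NAND gates and *read gates*. A read gate for the key bit $b_k$ takes two strings $p,q$ and returns

$$
\mathbb I\{|p|-|q|+b_k\ge1\},
$$

where $|\cdot|$ is the Hamming weight. Nothing else in the circuit depends on the key. A wire is *exposed* if it is a data input, the output, or an input or output of a read gate.

### B.1 Reading a Weight without Showing It

*Intuition.* The query $(0,0)$ returns the key bit. The circuit makes this query once, in a secret round. It then knows the bit, and biases its later queries so as to cancel the trace that the query left.

**Lemma B.1.** *There is a circuit $C_b$ of size $\mathrm{poly}(m)$ that always outputs $F(b,\xi)$. The values of any $m$ exposed wires can be sampled efficiently from $\xi$ and $F(b,\xi)$, within total variation distance $2^{1-m}$.*

*Proof.* *Step 1: two distributions.* Let $n=m+1$. Toss $2n$ fair coins, and let $\Delta$ be the number of ones minus $n$. Draw $z\in\{0,1\}^{n^2}$ uniformly among the strings of weight $\Delta^2$. Let $\mu$ and $\nu$ be the laws of $z$ given that $\Delta$ is even and odd, respectively.

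Given the coins, any $j\le m$ fixed coordinates are all one with probability $\binom{\Delta^2}j/\binom{n^2}j$. This is a polynomial of degree at most $2m<2n$ in the coins, so it is uncorrelated with their parity. Hence $\mu$ and $\nu$ have the same marginal on any $m$ coordinates. Moreover, $\nu(0)=0$ and $\mu(0)=2\Pr[\Delta=0]\ge2/(2n+1)$.

*Step 2: the rounds.* Fix a key bit $b_k$. To *play $z$ on side 1* is to query a read gate at $(z,0)$. To play it on side 0 is to query $(0,z)$. The answer equals the side if $z\ne0$, and it equals $b_k$ if $z=0$.

There are $2m(2n+1)$ rounds, each with its own read gate. At the start, draw independently for every round $j$ a fair bit $a_j$ and strings $z_j\sim\nu$ and $z_j'\sim\mu$. Define two rules.

- *Early rule:* play $z_j$ on side $a_j$.
- *Late rule:* if $a_j=0$, play $z_j'$ on side $b_k$. If $a_j=1$, play $z_j$ on side $1-b_k$.

Under either rule, the side is uniform and the answer equals the side. Given the side, any $m$ coordinates of the string have the common marginal of $\mu$ and $\nu$. So the two rules give the same law to any $m$ exposed wires of a round.

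Call round $j$ *marked* if $a_j=0$ and $z_j'=0$. If no round is marked, overwrite the draws so that round 1 is. Let $j^*$ be the last marked round. The circuit uses the early rule for $j<j^*$ and the late rule for $j\ge j^*$.

This requires no key outside the read gates. In round $j^*$ the query is $(0,0)$ whatever $b_k$ is, and the answer supplies $b_k$ to the later rounds. The circuit reads every key bit in this way, independently, and then evaluates $F$.

*Step 3: simulation.* A round is marked with probability at least $1/(2n+1)$. An overwrite therefore occurs for some key bit with probability at most $me^{-2m}\le2^{-m}$.

Without an overwrite, the event $j^*=j$ depends only on the rounds from $j$ onward. Given this event, the earlier rounds remain independent with their original laws. Changing them from the early rule to the late rule leaves the law of the chosen $m$ wires unchanged.

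Up to distance $2^{-m}$, these wires are thus distributed as if all rounds used the late rule. In that process the rounds are independent, so we may change all of them to the early rule. The resulting law does not involve $b$. The data inputs and the output are given to the simulator.

Finally, a polynomial-size circuit with fair coins can perform all the shuffles of Step 1 within total distance $2^{-m}$. It keeps the Hamming weights exact, so correctness is unaffected. ∎

### B.2 Masking the Remaining Wires

*Intuition.* Each wire is split into $2m+1$ shares. A probe touches at most two share indices, so $m$ probes always miss one.

**Lemma B.2.** *There is a circuit $C_b'$ of size $\mathrm{poly}(m)$ that always outputs $F(b,\xi)$. The values of any $m$ of its wires can be sampled efficiently from $\xi$ and $F(b,\xi)$, within total variation distance $2^{1-m}$.*

*Proof.* *Construction.* Let $n=2m+1$. For every wire $w$ of $C_b$, introduce coins $\rho_{w,1},\dots,\rho_{w,n}$ and a wire $e_w$ such that $w=e_w\oplus\bigoplus_i\rho_{w,i}$. The shares of $w$ are $w_1=e_w\oplus\rho_{w,1}$ and $w_i=\rho_{w,i}$ for $i>1$.

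If $w$ is a coin, let $e_w$ be a new coin. If $w$ is a data input or the answer of a read gate, compute $e_w$ from it by XOR. Recover the inputs of read gates and the final output by XOR as well.

For a NAND gate $w=1\oplus fh$, draw coins $\alpha_{ij}$ for $i\ne j$ and compute

$$
\alpha'_{ij}=\alpha_{ij}\oplus f_ih_j,\qquad
\chi_i=f_ih_i\oplus\rho_{w,i}\oplus\bigoplus_{j\ne i}(\alpha_{ij}\oplus\alpha'_{ji}),\qquad
e_w=1\oplus\bigoplus_i\chi_i .
$$

This is correct, since $\bigoplus_i\chi_i=fh\oplus\bigoplus_i\rho_{w,i}$. Implement every binary operation by NAND gates.

*What a probe sees.* The *view* of index $i$ consists of all the $e$'s, all the $\chi$'s, and all $\rho_{w,i}$, $\alpha_{ij}$ and $\alpha'_{ji}$. Every wire of $C'_b$ is a function either of two views, or of $(e_w,\rho_{w,1},\dots,\rho_{w,n})$ for one exposed $w$. Thus $m$ wires involve a set $I$ of at most $2m<n$ indices and a set $E$ of at most $m$ exposed wires.

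*Simulation.* Condition on the values of all wires of $C_b$. The coins $\rho_{w,i}$ remain independent and uniform. Let $\Xi$ consist of all $e_w$, together with the $\rho_{w,i}$ for which $i\in I$ or $w\in E$.

For $w\notin E$, the corresponding part of $\Xi$ is uniform, because one mask is missing. For $w\in E$, it is uniform subject to having XOR equal to $w$. These parts are independent. So $\Xi$ can be sampled from the values on $E$, which Lemma B.1 supplies.

Now condition also on all the $\rho_{w,i}$. The NAND constructions become independent of one another. In each of them:

- The bits $\alpha_{ij}$ for $i\in I$, and $\alpha'_{ji}$ for $i\in I$ and $j\notin I$, are independent and uniform.
- Together with $\Xi$, they determine $\alpha'_{ji}$ for $i,j\in I$, and $\chi_i$ for $i\in I$.
- Given all these, the remaining $\chi_j$ are uniform subject to $\bigoplus_i\chi_i=1\oplus e_w$. Indeed, each unseen coin $\alpha_{jj'}$ with $j,j'\notin I$ flips exactly $\chi_j$ and $\chi_{j'}$.

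Hence the views of $I$ can be sampled exactly from $\Xi$. ∎

### B.3 Turning Weak Noise into Strong Noise

*Intuition.* A wire is stored as the difference of two large spike counts. Membranes can use this difference exactly. An observer who misses a few spikes in one count loses it.

Number the wires of $C_b'$, other than the data inputs, as $1,\dots,V$ in topological order. We have $m\le V\le\mathrm{poly}(m)$. Give each wire a *block* of $K$ mask neurons and $K+1$ counter neurons. The mask neurons hold fair bits at time 0. Let $R$ be their sum, and let $U$ be the number of counter neurons that fire.

- **Coin.** Counter $j\in[K+1]$ computes $\mathbb I\{R\ge2j\}$. The value of the wire is $R-2U=R\bmod2$, a fair bit.
- **Gate.** Write the gate as $\mathbb I\{L\ge0\}$, where $L$ is an integer affine form in earlier values and $|L|<A:=(m+1)^2+2$. Counter $j$ computes $\mathbb I\{L+A(R+1-j)\ge0\}$. It fires for $j\le R$, equals the gate for $j=R+1$, and is silent for $j>R+1$. The value of the wire is $U-R$.

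Every value is thus linear in the spikes of its block. Hence every counter is a threshold function of $\xi$ and earlier spikes, with integer weights. One last neuron computes the output value. So $N=V(2K+1)+1$.

**The LIF network.** Let $T=V+1$ and $\beta\in[1-1/T,1]$. Give neuron $i$ a time $t_i$, equal to $0$ for masks, $t$ for the counters of wire $t$, and $T$ for the last neuron.

If neuron $i$ uses neuron $j$ with weight $w_{ij}$, set $J_{ij}=w_{ij}\beta^{-(t_i-1-t_j)}$. Multiply its weights on $\xi$ by $\beta^{-(t_i-1)}$. These factors are at most $e$. Set the reset to $J_{ii}=-1$.

A clock weight $c_i^t-\beta c_i^{t-1}$ at time $t$, with $c_i^0=0$, adds any prescribed offset $c_i^t$ to $u_i^t$. At $t=t_i$, choose the offset so that $u_i^t$ is the required integer form plus $1/2$. At all other times $t\ge1$, choose it so negative that $u_i^t\le-1$.

By induction on time, neuron $i$ can fire only at $t_i$, and then computes its threshold function. All weights are $N^{O(1)}$, and only the offsets depend on $b$. This proves parts 1–3 of Theorem 3.5.

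**Lemma B.3.** *Let $\omega=2\bar\Phi(1/(2\sigma))$. The recording of the blocks can be generated from the values of a random set of wires of $C_b'$. This set is independent of the values and contains each wire independently with probability at most $2/\sqrt{\omega K}$.*

*Proof.* The laws $\mathcal N(0,\sigma^2)$ and $\mathcal N(1,\sigma^2)$ share a component of mass $\omega$. So the recording of a mask bit can be generated from a copy of the bit that is erased with probability $\omega$.

Define the *summary* of a block to be its erased positions, its unerased mask bits, and $U$. The whole recording of the block can be generated from the summary. Given all wire values, the summaries are independent, and each depends only on the value of its own wire.

Suppose $k$ mask bits are erased. Given the others, $R$ is a shifted $\mathrm{Bin}(k,1/2)$ variable. Its mass function $q$ is unimodal with maximum at most $1/\sqrt{k+1}$, so

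$$
\sum_j|q(j)-q(j+1)|\le\frac2{\sqrt{k+1}}.
$$

Let $P_0,P_1$ be the laws of the summary given the two wire values, and let $\delta$ be their total variation distance. For a gate, $\delta=\frac12\mathbb E\sum_j|q(j)-q(j+1)|$. For a coin, $\delta=\mathbb E\sum_j|q(2j)-q(2j+1)|$. Since $k\sim\mathrm{Bin}(K,\omega)$, we have $\mathbb E[1/(k+1)]\le1/(\omega K)$. Jensen's inequality gives $\delta\le2/\sqrt{\omega K}$ in both cases.

Finally, write $P_a=(1-\delta)P_*+\delta P_a'$ for $a\in\{0,1\}$, where $P_*$ is the normalized common part. Sampling this mixture consults the wire value only with probability $\delta$. ∎

### B.4 Proof of Theorem 3.5

It remains to prove part 4. The simulator can add noise, so assume $\sigma^2=(1+\kappa)/(8\ln(NT))$. Take $K=V^C$ with $C=\lceil3+5/\kappa\rceil$. Then $NT\le8V^{C+2}$, and the Gaussian tail estimate gives

$$
\omega K\ge\frac{K\,(NT)^{-1/(1+\kappa)}}{O(\sqrt{\ln(NT)})}
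\ge\frac{V^{(C\kappa-2)/(1+\kappa)}}{O(\sqrt{C\ln V})}\ge16V^2
$$

for large $m$, because the last exponent is at least 3.

By Lemma B.3, each wire is consulted with probability at most $1/(2V)$. More than $m$ wires are consulted with probability at most $\binom Vm(2V)^{-m}\le2^{-m}$. Otherwise Lemma B.2 supplies their values within distance $2^{1-m}$. The last neuron is simulated directly from $F(b,\xi)$.

All of this sampling is efficient. Up to a uniform permutation, a summary is described by three integers in $\{0,\dots,K+1\}$, so its laws can be tabulated. The Gaussian components have at least inverse-polynomial mass and can be sampled by rejection. Allowing $2^{-m}$ for finite precision, the total distance is at most $2^{2-m}$. ∎

### B.5 Proof of Corollary 3.6

One-way functions give pseudorandom functions (Håstad et al., 1999; Goldreich et al., 1986). These are polynomial-size circuits $F(b,\xi)$, with $\lambda$-bit keys and inputs, that no polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage when $b$ is uniform. Apply Theorem 3.5 with $\lambda\le m\le\mathrm{poly}(\lambda)$ and with $\xi$ uniform.

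Suppose a polynomial-time learner uses $n$ trials. Given an oracle $f$, draw $\xi_1,\dots,\xi_n,\xi$ uniformly. Simulate the training recordings from the pairs $(\xi_j,f(\xi_j))$. Draw a test state $s^0$, and accept if the learner's prediction at $(s^0,\xi)$ equals $f(\xi)$.

For $f=F(b,\cdot)$, the acceptance probability is within $n2^{2-m}$ of the learner's success probability. For a random $f$, it is at most $1/2+n2^{-\lambda}$. An inverse-polynomial advantage would therefore contradict pseudorandomness. ∎

## C Limitations

The learning guarantees assume data generated by (1), Gaussian noise of known variance, and an injective readout at every timestep. In particular, there must be at least as many outputs as neurons. They do not cover class labels alone, or the regularized training objective on arbitrary labels. The predictor of Theorem 3.3 is not a spiking network, its running time is a polynomial of large degree, and we report no experiments.

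The exact constant $1/8$ is established for the identity readout, in the worst case over $N$ and $T$. For an unknown readout, only the order of the threshold is determined. The hard networks use random initial spikes, a clock input and a leak of at least $1-1/T$. Whether learning remains hard above the threshold when the initial state is known exactly is open.
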